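# Exact rates in local asymptotic normality for mixed quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately quantum channels can convert $n$ identically prepared mixed qubits, rotated by an unknown angle of order at most $r/\sqrt n$, into a displaced thermal state and back. The optimal trace norm error has order $r^2/n$ from the qubits to the oscillator, once $r$ exceeds a constant. In the opposite direction it has order $n^{-1/2}+r^2/n$. For $1\ll r\ll n^{1/4}$ we find the exact constant in the Le Cam distance. We also treat all states of a given rank near an arbitrary state of a $d$-level system. There the distance is at most of order $r/\sqrt n$, and this is optimal whenever the central state has an eigenvalue in $(0,1/2)$.

## I. Introduction

Statistical questions about a large sample of quantum systems can often be answered by replacing the sample with a Gaussian state. Local asymptotic normality justifies the replacement: physical transformations carry each model close to the other, whatever the value of the unknown parameter. Every conclusion transferred in this way inherits the error of the transformations, so one would like to know how small that error can be.

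The first theorem of this kind is due to Guţă and Kahn [1], following work of Hayashi and Matsumoto [2]. It concerns rotated qubits with bounded local parameters and gives no rate. Guţă, Janssens and Kahn [3] allowed the eigenvalues to vary and obtained the error $O(n^{-1/4+\eta+\epsilon})$ for local parameters of size $n^\eta$, $\eta<1/4$. Kahn and Guţă [4] treated faithful $d$-level states with distinct eigenvalues. Their error is $O(n^{-\kappa})$, and the exponent, as written out in [5], is below $1/12$. Lahiry and Nussbaum [6] extended this to lower rank with distinct nonzero eigenvalues. Pure states in infinite dimension are studied in [7], weak forms of convergence in [8, 9], and finite sample bounds for the outcome of a specified measurement in [10]. Optimal Gaussian approximation of classical exponential families goes back to Mammen [11]. We know of no earlier matching upper and lower bounds for mixed quantum states.

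For two families $\mathcal E=\{\rho^\theta\}$ and $\mathcal E'=\{\omega^\theta\}$ with the same parameter set, the deficiency and the Le Cam distance are
$$
\delta(\mathcal E,\mathcal E')=\inf_T\sup_\theta\|T(\rho^\theta)-\omega^\theta\|_1,\qquad
\Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},
$$
where $T$ runs over all channels.

We begin with the model of [1]. Fix $1/2<\mu<1$ and put $\lambda=2\mu-1$, $p=(1-\mu)/\mu$ and $\rho_0=\operatorname{diag}(\mu,1-\mu)$. Let $U(w)=\exp(w\sigma_--\bar w\sigma_+)$, where $\sigma_-=\sigma_+^*=|{\downarrow}\rangle\langle{\uparrow}|$, and let $D(z)=\exp(za^*-\bar za)$ be the displacement operator of an oscillator. For $z\in\mathbb C$ define
$$
\rho_n^z=\Big[U\Big(\tfrac z{\sqrt{\lambda n}}\Big)\rho_0\,U\Big(\tfrac z{\sqrt{\lambda n}}\Big)^*\Big]^{\otimes n},\qquad
\phi^z=\phi_p^z=(1-p)\,D(z)\,p^{a^*a}D(z)^* .
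$$
In the notation of [1], $z=\sqrt{2\mu-1}\,\alpha_{\mathbf u}$. Set $\mathcal F_{n,r}=\{\rho_n^z:|z|\le r\}$ and $\mathcal G_r=\{\phi^z:|z|\le r\}$. The main theorem of [1] states that $\Delta(\mathcal F_{n,r},\mathcal G_r)\to0$ for fixed $r$.

**Theorem 1.1.** *There are positive constants $c_0,c,C,r_0$, depending only on $\mu$, such that (a) and (b) hold for $1\le r\le c_0\sqrt n$.*

*(a) $\delta(\mathcal F_{n,r},\mathcal G_r)\le Cr^2/n$. If $r\ge r_0$, then also $\delta(\mathcal F_{n,r},\mathcal G_r)\ge cr^2/n$.*

*(b) In the opposite direction,*
$$
c\Big(\frac1{\sqrt n}+\frac{r^2}n\Big)\le\delta(\mathcal G_r,\mathcal F_{n,r})\le C\Big(\frac1{\sqrt n}+\frac{r^2}n\Big).
$$

*(c) If $r_n\to\infty$ and $r_n=o(n^{1/4})$, then*
$$
\lim_{n\to\infty}\sqrt n\,\Delta(\mathcal F_{n,r_n},\mathcal G_{r_n})=\sqrt{\frac{8p}{\pi}}\ \max_{k\in\mathbb N,\,k\ge1}kp^{k-1}.
$$

We next allow the eigenvalues to vary, in any dimension. Let $\rho_0=\sum_k\mu_k|k\rangle\langle k|$ be any state on $\mathbb C^d$, with $\mu_1\ge\dots\ge\mu_d\ge0$ and support projection $P$. To each of the $m'$ pairs $\alpha=(k,l)$ with $\mu_k>\mu_l$ attach
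$$
E_\alpha=\frac{|k\rangle\langle l|}{\sqrt{\mu_k-\mu_l}},\qquad p_\alpha=\frac{\mu_l}{\mu_k}.
$$
Consider the real space of selfadjoint $A=PAP$ with $[A,\rho_0]=0$ and $\operatorname{Tr}\rho_0A=0$. Choose a basis $A_1,\dots,A_m$ of it with $\operatorname{Tr}\rho_0A_iA_j=\delta_{ij}$. The numbers
$$
e_i=\operatorname{Tr}\rho A_i,\qquad q_\alpha=\operatorname{Tr}\rho E_\alpha \tag{1.1}
$$
are coordinates near $\rho_0$ on the manifold of states with the same rank as $\rho_0$. Write $\rho(e,q)$ for the state with these coordinates, and $\gamma_x$ for the density of $N(x,I_m)$. For $u=(x,z)\in\mathbb R^m\times\mathbb C^{m'}$ put
$$
\Psi^z=\bigotimes_\alpha\phi_{p_\alpha}^{z_\alpha},\qquad \Phi^u=\gamma_x\otimes\Psi^z,
$$
$$
\mathcal Q_{n,r}=\{\rho(u/\sqrt n)^{\otimes n}:|u|\le r\},\qquad \mathcal R_r=\{\Phi^u:|u|\le r\}.
$$

**Theorem 1.2.** *For every $\rho_0$ there are positive constants $c_0,c,C,r_0$ such that, for $1\le r\le c_0\sqrt n$,*
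$$
\Delta(\mathcal Q_{n,r},\mathcal R_r)\le C\,r/\sqrt n .
$$
*If $\rho_0$ has an eigenvalue in $(0,1/2)$, then $\delta(\mathcal R_r,\mathcal Q_{n,r})\ge cr/\sqrt n$ throughout this range, and $\delta(\mathcal Q_{n,r},\mathcal R_r)\ge cr/\sqrt n$ when in addition $r\ge r_0$.*

Some comments will put these statements in context.

i) For $r=n^\eta$, Theorem 1.2 gives the exact order $n^{-1/2+\eta}$ for all $0\le\eta<1/2$, with no logarithmic factor. This improves the rates of [3, 4, 6], also in their parametrizations (Section VII). Repeated and zero eigenvalues are allowed.

ii) The two directions in Theorem 1.1 behave differently. On a bounded parameter set the qubits simulate the oscillator with error $O(1/n)$, while every channel in the opposite direction has error at least $c/\sqrt n$.

iii) The constants are not claimed to be uniform in $\rho_0$. The lower bounds refer to the stated Gaussian models. Those of Theorem 1.2 leave out only pure states and states with nonzero spectrum $(1/2,1/2)$.

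iv) Several ingredients are borrowed. We use the Tavis–Cummings interaction [12] and compare it with a mean field evolution, in the spirit of Hepp [13]. A dynamical transfer of the qubit state to a field appears in [3], and a swap of symmetric qubit states with an oscillator in [14]. The feedback generator (2.1) is of Wiseman–Milburn type [15]. The optimality of the amplifier for displaced thermal states, and the use of stochastic ordering to prove it, are due to Guţă and Matsumoto [16]; see also [17, 18]. For part (c) we need a version in which the gain is random and tends to one.

Section II explains how channels are built from small steps, and Section III describes the idea of the proofs. Section IV bounds the cost of reparametrizing a Gaussian model. Theorem 1.2 is proved in Section V and Theorem 1.1 in Section VI. Section VII contains applications.

## II. Randomizations made of small steps

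A channel is the quantum counterpart of a randomization of data. Our systems may contain a classical variable $y\in\mathbb R^m$, in which case states are integrable functions of $y$ with trace class values. Channels contract $\|\cdot\|_1$, so deficiencies obey the triangle inequality, and
$$
2\delta(\mathcal E,\mathcal E')\ge\|\omega^\theta-\omega^{\theta'}\|_1-\|\rho^\theta-\rho^{\theta'}\|_1
$$
for any two parameters. Restricting the parameter set cannot increase a deficiency.

From now on $c,C$ and the constants in $O(\cdot)$ depend only on $\rho_0$. We take $c_0$ as small as needed, which also forces $n$ to be large.

Let $\omega_t^\theta$, $0\le t\le t_1$, be states, with $\theta$ in a compact set and with a jointly continuous derivative $\dot\omega_t^\theta$. Call $L_t$ an *admissible generator* if there are channels $\Lambda_{t,h}$, independent of $\theta$, such that
$$
\Lambda_{t,h}(\omega_t^\theta)=\omega_t^\theta+hL_t(\omega_t^\theta)+o(h)\qquad(h\downarrow0)
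$$
uniformly in $(t,\theta)$. A sum of $k$ admissible generators is admissible: choose one at random and use the step $kh$.

**Lemma 2.1.** *If $L_t$ is admissible, then*
$$
\delta(\{\omega_0^\theta\},\{\omega_{t_1}^\theta\})\le t_1\sup_{t,\theta}\|L_t(\omega_t^\theta)-\dot\omega_t^\theta\|_1 .
$$

*Proof.* Compose $t_1/h$ steps. By contractivity the total error is at most the sum of the errors $\|\Lambda_{t,h}(\omega_t^\theta)-\omega_{t+h}^\theta\|_1$. Let $h\to0$. ∎

We always take this limit with $n$ and $r$ fixed, so the remainder $o(h)$ may depend on them.

Our main example is a weak measurement followed by a translation. Let $\tau_b$ translate a classical coordinate, or the real or imaginary part of an oscillator amplitude, by $b$. Let $\partial$ be the generator of this group, and write $V\circ\omega=(V\omega+\omega V)/2$.

**Lemma 2.2.** *Let $\varepsilon>0$ and let $V=V_t$ be uniformly bounded observables. Then*
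$$
L(\omega)=\partial(V\circ\omega)+\frac\varepsilon2\,\partial^2\omega-\frac1{8\varepsilon}[V,[V,\omega]] \tag{2.1}
$$
*is admissible, provided its three terms exist and are continuous in $(t,\theta)$.*

*Proof.* The operators $K_\pm=(\cos sV\pm\sin sV)/\sqrt2$ satisfy $K_+^2+K_-^2=\mathbf 1$, and
$$
2K_\pm\omega K_\pm=\omega\pm2s\,V\circ\omega-\tfrac{s^2}2[V,[V,\omega]]+O(s^3\|V\|^3).
$$
Take $\Lambda(\omega)=\sum_\pm\tau_{\pm b}(K_\pm\omega K_\pm)$ with $b=\sqrt{\varepsilon h}$ and $s=\frac12\sqrt{h/\varepsilon}$, and expand in $b$. The remainder is uniform because $\tau_b$ tends to the identity uniformly on compact sets. ∎

## III. The beam splitter picture

This section is heuristic and is not used in the proofs, apart from the notation
$$
F(X)=n^{-1/2}\sum_{s=1}^nX^{(s)},
$$
where $X^{(s)}$ is the matrix $X$ acting on the $s$th system.

Near $\rho_0^{\otimes n}$, the fluctuation $F(E_\alpha)$ resembles the annihilation operator of a thermal mode with parameter $p_\alpha$. Couple it by a beam splitter to a true oscillator at the same temperature. No heat flows, and after a quarter period the two displacements have been exchanged. For a state at distance $\varepsilon$ from $\rho_0$, thermal balance is violated only to order $\varepsilon$.

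The displacement obtained in this way is a slightly nonlinear function of the parameter. Its distance from the desired value may be of order $r^2/\sqrt n$, but its gradient is wrong only by $r/\sqrt n$. Feedback corrects it at a cost proportional to the error in the gradient.

For rotated qubits there are two separate effects. The curvature of the Bloch sphere distorts lengths by a relative amount $r^2/n$. Also, the total spin has relative fluctuations of order $n^{-1/2}$. If we forget its value, these cancel to first order. To reproduce its value from the oscillator we must amplify about half of the time, and amplification adds noise [19].

## IV. Changing the parameter of a Gaussian model

The following estimate is used in both theorems. Its constant does not depend on the parameter set or on the size of $v$.

**Proposition 4.1.** *Let $K\subset\mathbb R^m\times\mathbb C^{m'}$ be compact, and let $v:K\to\mathbb R^m\times\mathbb C^{m'}$ be $\varepsilon$-Lipschitz, with $0<\varepsilon\le1/2$. Then*
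$$
\Delta\big(\{\Phi^u\}_{u\in K},\{\Phi^{u+v(u)}\}_{u\in K}\big)\le C\varepsilon .
$$

*Proof.* By Kirszbraun's theorem, followed by projection onto a large ball, $v$ has a bounded $\varepsilon$-Lipschitz extension to the whole space. Mollification changes it by arbitrarily little, and $u\mapsto\Phi^u$ is Lipschitz. So we may assume that $v$ is smooth.

For $0\le t\le1$ the path $u_t=u+tv(u)$ solves $\dot u_t=w_t(u_t)$, where $w_t=v\circ(\mathrm{id}+tv)^{-1}$ is bounded, smooth and $2\varepsilon$-Lipschitz. The reversed path has the field $-w_{1-t}$, so it suffices to treat one direction.

For a real function $f$ define, in terms of coherent vectors $|\zeta\rangle$,
$$
\mathrm{Op}(f)(y)=\pi^{-m'}\int f(y,\zeta)\,|\zeta\rangle\langle\zeta|\,d\zeta .
$$
This map is unital, positive and covariant under translations. For each real coordinate $i$, let $L_i$ be (2.1) with $V=\mathrm{Op}(w_{t,i})$ and $\partial=\partial_i$. At a point $u$ write $V=w_{t,i}(u)\mathbf 1+W$. Then
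$$
L_i(\Phi^u)-w_{t,i}(u)\,\partial_i\Phi^u=\partial_i(W\circ\Phi^u)+\frac\varepsilon2\partial_i^2\Phi^u-\frac1{8\varepsilon}[W,[W,\Phi^u]]. \tag{4.1}
$$
By covariance we may estimate the right side at $u=0$, with $W=\mathrm{Op}(f)$, $f(0)=0$ and $|\nabla f|\le2\varepsilon$.

We have $\Psi^0=\int|\beta\rangle\langle\beta|\,\nu(d\beta)$ for a centered, possibly degenerate, Gaussian measure $\nu$. Hence
$$
(W\Phi^0)(y)=\pi^{-m'}\gamma_0(y)\iint f(y,\zeta)\,\langle\zeta|\beta\rangle\,|\zeta\rangle\langle\beta|\,d\zeta\,\nu(d\beta),
$$
where $|\langle\zeta|\beta\rangle|=e^{-|\zeta-\beta|^2/2}$ and $|f(y,\zeta)|\le2\varepsilon(|y|+|\zeta|)$. A classical $\partial_i$ differentiates $\gamma_0f$. A quantum $\partial_i$ turns $|\zeta\rangle\langle\beta|$ into an operator of trace norm at most $C(1+|\zeta|+|\beta|)$. In both cases the integral converges absolutely, and $\|\partial_i(W\circ\Phi^0)\|_1\le C\varepsilon$.

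A second factor $W$ adds one integration variable, one factor $f$ and one Gaussian overlap. Therefore $\|W^2\Phi^0\|_1+\|W\Phi^0W\|_1\le C\varepsilon^2$, and (4.1) has norm at most $C\varepsilon$. Dominated convergence in the same integrals gives the continuity required by Lemma 2.2. Now apply Lemma 2.1 to $\Phi^{u_t}$ and $\sum_iL_i$. ∎

## V. Construction of the channels for $d$-level systems

The tangent space at $\rho_0$ to the states of the same rank consists of the traceless selfadjoint $X$ with $P^\perp XP^\perp=0$. The numbers $\operatorname{Tr}XE_\alpha$ give the entries of $X$ between different eigenspaces of $\rho_0$. The remaining part of $X$ is $\sum_i(\operatorname{Tr}XA_i)B_i$, where $B_i=A_i\rho_0$. Thus (1.1) is indeed a smooth chart. The nearby states that are supported on $P$ and commute with $\rho_0$ are
$$
\sigma(e)=\rho(e,0)=\rho_0+\sum_ie_iB_i .
$$

For a map $f$ defined near the origin and a linear map $L$, write $f\approx L$ if $f(0)=0$ and $f-L$ is $C\varepsilon$-Lipschitz on the ball of radius $\varepsilon$, for all small $\varepsilon$. This relation is preserved by composition, and by local inversion when $L$ is invertible. If a vector field is $\approx L$, its flow at a fixed time $t$ is $\approx e^{tL}$, by variation of constants and Gronwall's inequality. Trajectories starting at distance $\varepsilon$ from the origin stay within $C\varepsilon$ of it for $|t|\le\pi/2$.

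The channels are assembled from two exchanges. In both statements $n^{-1/2}\le\varepsilon\le c$, the parameters range over the ball of radius $\varepsilon$, and the maps $\Theta$ do not depend on $n$.

**Proposition 5.1 (quantum exchange).** *For each sign there is a map $\Theta_\pm:(e,q,\zeta)\mapsto(e',q',\zeta')$ with $\Theta_\pm\approx(e,\mp\zeta,\pm q)$, and a channel that performs*
$$
\rho(e,q)^{\otimes n}\otimes\Psi^{\sqrt n\zeta}\longmapsto\rho(e',q')^{\otimes n}\otimes\Psi^{\sqrt n\zeta'}
$$
*with error at most $C\varepsilon$.*

**Proposition 5.2 (classical exchange).** *There is a map $\Theta_0:(e,\chi)\mapsto(e',\chi')$ with $\Theta_0\approx(-\chi,e)$, and a channel that performs*
$$
\sigma(e)^{\otimes n}\otimes\gamma_{\sqrt n\chi}\longmapsto\sigma(e')^{\otimes n}\otimes\gamma_{\sqrt n\chi'}
$$
*with error at most $C\varepsilon$.*

We first deduce the upper bound of Theorem 1.2, taking $\varepsilon$ to be a constant multiple of $r/\sqrt n$.

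### A. The channel $T_n$ and its inverse $S_n$

To construct $T_n$, adjoin $\Psi^0$ and apply the exchange $\Theta_+$. Then apply to each $d$-level system the channel
$$
\rho\mapsto\sum_{t>0}P_t\rho P_t+\operatorname{Tr}(P^\perp\rho)\,\rho_0,
$$
where the $P_t$ are the spectral projections of $\rho_0$. This sends $\rho(e',q')$ exactly to $\sigma(e')$. Adjoin $\gamma_0$, apply the exchange $\Theta_0$, and discard the $d$-level systems.

The result is within $C\varepsilon$ of $\Phi^{\sqrt nf(u/\sqrt n)}$, where $f\approx\mathrm{id}$. The function $\sqrt nf(u/\sqrt n)-u$ is $C\varepsilon$-Lipschitz on $|u|\le r$. Proposition 4.1 therefore takes us to $\Phi^u$ with a further error $C\varepsilon$.

For the inverse, start from $\Phi^u$ and change the sign of the classical variable. Adjoin $\rho_0^{\otimes n}$, apply $\Theta_0$ and discard the classical variable. Then apply $\Theta_-$ and discard the oscillators. The result is within $C\varepsilon$ of $\rho(\tilde f(u/\sqrt n))^{\otimes n}$, with $\tilde f\approx\mathrm{id}$. To obtain $S_n$, precede these steps by the change of parameter $u\mapsto\sqrt n\tilde f^{-1}(u/\sqrt n)$, which again costs $C\varepsilon$.

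### B. Proof of the two exchanges

Both proofs use an estimate for
$$
\Gamma_\rho(X)=n^{-1/2}\sum_{s=1}^n\rho^{\otimes(s-1)}\otimes X\otimes\rho^{\otimes(n-s)} .
$$

**Lemma 5.3.** *Let $\rho$ be close to $\rho_0$ and of the same rank, with kernel projection $Q$. If $\operatorname{Tr}X=0$ and $QXQ=0$, then $\|\Gamma_\rho(X)\|_1\le C\|X\|$.*

*Proof.* With the inverse taken on the support, put $Y=X\rho^{-1}$ and $Z=\rho^{-1}XQ$. Then $X=Y\rho+\rho Z$ and $\operatorname{Tr}Y\rho=\operatorname{Tr}\rho Z=0$. Hence $\Gamma_\rho(X)=F(Y)\rho^{\otimes n}+\rho^{\otimes n}F(Z)$. The operators $Y^{(s)}(\rho^{1/2})^{\otimes n}$ are orthogonal for the Hilbert–Schmidt product, so
$$
\|F(Y)\rho^{\otimes n}\|_1\le\|F(Y)(\rho^{1/2})^{\otimes n}\|_2=\|Y\rho^{1/2}\|_2\le C\|X\|.
$$
The term with $Z$ is treated in the same way. ∎

*Proof of Proposition 5.1.* We use the evolution, for time $\pm\pi/2$, under
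$$
H=i\sum_\alpha\big(F(E_\alpha)\otimes a_\alpha^*-F(E_\alpha^*)\otimes a_\alpha\big).
$$
Give the level $|k\rangle$ energy $k$, and give a quantum of the mode $(k,l)$ energy $l-k$. Then $H$ preserves the finite dimensional eigenspaces of the total energy, which defines it as a selfadjoint operator. For $\Omega=\rho^{\otimes n}\otimes\Psi^{\sqrt n\zeta}$, the operator $H\Omega$ is trace class and continuous in $(\rho,\zeta)$. Thus $\mp i[H,\cdot]$ is admissible.

Let $\Theta_\pm$ be the flow at time $\pm\pi/2$ of
$$
\dot\rho=\sum_\alpha[\bar\zeta_\alpha E_\alpha-\zeta_\alpha E_\alpha^*,\rho],\qquad\dot\zeta_\alpha=\operatorname{Tr}\rho E_\alpha . \tag{5.1}
$$
This flow preserves the rank. We have $\operatorname{Tr}\rho_0[E_\alpha,E_\beta^*]=\delta_{\alpha\beta}$, $\operatorname{Tr}\rho_0[E_\alpha,E_\beta]=0$ and $[A_i,\rho_0]=0$. The linearization at $(\rho_0,0)$ is therefore $\dot e=0$, $\dot q=-\zeta$, $\dot\zeta=q$, so $\Theta_\pm$ has the stated form.

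Along a trajectory put $\tilde E_\alpha=E_\alpha-q_\alpha\mathbf 1$ and $b_\alpha=a_\alpha-\sqrt n\zeta_\alpha$. Expand $H$ in these centered operators. The terms of degree one generate exactly (5.1). Consequently $-i[H,\Omega]-\dot\Omega$ is the sum of $\sum_\alpha[F(\tilde E_\alpha)\otimes b_\alpha^*,\Omega]$ and its adjoint.

The state $\Psi=\Psi^{\sqrt n\zeta}$ satisfies $\Psi b_\alpha^*=p_\alpha b_\alpha^*\Psi$. This gives the key identity
$$
[F(\tilde E_\alpha)\otimes b_\alpha^*,\Omega]=\Gamma_\rho\big(\tilde E_\alpha\rho-p_\alpha\rho\tilde E_\alpha\big)\otimes b_\alpha^*\Psi . \tag{5.2}
$$
The argument of $\Gamma_\rho$ satisfies the hypotheses of Lemma 5.3. It vanishes at $\rho_0$ because $\mu_l=p_\alpha\mu_k$, so it is $O(\varepsilon)$. The norm $\|b_\alpha^*\Psi\|_1$ is a constant. Hence (5.2) has norm at most $C\varepsilon$, and Lemma 2.1 applies. ∎

*Proof of Proposition 5.2.* We work on the support of $\rho_0$. Choose $M$ such that $\sigma(e)\ge0$ for $|e|\le1/M$. Let $\Theta_0$ be the flow at time $\pi/2$ of
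$$
\dot\chi=e,\qquad\dot e=-\chi-M|\chi|e .
$$
It has the stated form. Write $x=\sqrt n\chi$, $\sigma=\sigma(e)$ and $\Omega(y)=\gamma_x(y)\sigma^{\otimes n}$. Along a trajectory,
$$
\dot\Omega=\sum_i\Big(\sqrt n\,e_i\,\partial_i\Omega-(x_i+M|x|e_i)\,\gamma_x\,\Gamma_\sigma(B_i)\Big). \tag{5.3}
$$

Our generator $L$ has two parts. The first is the sum over $i$ of (2.1), with $V=F(A_i)$ and $\partial_i=-\partial/\partial y_i$. With $\tilde A_i=A_i-e_i\mathbf 1$, its leading terms are
$$
\partial_i(F(A_i)\circ\Omega)=\sqrt n\,e_i\,\partial_i\Omega+(y_i-x_i)\,\gamma_x\,\Gamma_\sigma(\tilde A_i\circ\sigma).
$$
In the second part, given $y$, each system is independently reset to the state $\sigma(-y/(M|y|))$ at the rate $M|y|/\sqrt n$. For each $y$ this is a semigroup of channels, and it is admissible because $\gamma_x$ has finite second moments. It contributes
$$
-\sum_i(y_i+M|y|e_i)\,\gamma_x\,\Gamma_\sigma(B_i).
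$$
Subtracting (5.3), we obtain
$$
\begin{aligned}
L(\Omega)-\dot\Omega=\sum_i\Big(&(y_i-x_i)\gamma_x\,\Gamma_\sigma(\tilde A_i\circ\sigma-B_i)-M(|y|-|x|)\,e_i\,\gamma_x\,\Gamma_\sigma(B_i)\\
&+\frac\varepsilon2\partial_i^2\Omega-\frac{\gamma_x}{8\varepsilon}\,[F(A_i),[F(A_i),\sigma^{\otimes n}]]\Big).
\end{aligned}
$$
The matrix $\tilde A_i\circ\sigma-B_i$ is traceless and $O(\varepsilon)$, and $\int|y-x|\gamma_x(y)\,dy\le C$. By Lemma 5.3 the first three terms are $O(\varepsilon)$.

For the last term put $X=[A_i,\sigma]=O(\varepsilon)$ and $Y=X\sigma^{-1}$. The double commutator equals
$$
\frac2n\sum_{s<t}Y^{(s)}Y^{(t)}\sigma^{\otimes n}+n^{-1/2}\,\Gamma_\sigma([A_i,X]).
$$
Since $\operatorname{Tr}Y\sigma=0$, the operators $Y^{(s)}Y^{(t)}(\sigma^{1/2})^{\otimes n}$ with $s<t$ are orthogonal. As in Lemma 5.3, the trace norm is at most $C(\varepsilon^2+\varepsilon/\sqrt n)\le2C\varepsilon^2$. The last term is thus also $O(\varepsilon)$, and Lemma 2.1 applies. ∎

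### C. Optimality of the rate

Let $\mu=\mu_k\in(0,1/2)$ be an eigenvalue of $\rho_0$. After an orthogonal change of basis we may take $A_1=(|k\rangle\langle k|-\mu P)/\sqrt{\mu(1-\mu)}$. Restrict both models to the first coordinate $x$. By sufficiency, they become equivalent to $N(x,1)$ and to the binomial laws
$$
b_x=\mathrm{Bin}\big(n,\ \mu+x\sqrt{\mu(1-\mu)/n}\big).
$$

The likelihood ratios are monotone, so $\|b_x-b_{x+1}\|_1$ is twice the largest difference of the distribution functions. The Berry–Esseen theorem gives
$$
\|b_x-b_{x+1}\|_1=\|N(0,1)-N(1/s_x,1)\|_1+O(n^{-1/2}),\qquad
s_x^2=1+\frac{1-2\mu}{\sqrt{\mu(1-\mu)}}\frac x{\sqrt n}-\frac{x^2}n .
$$
At $x=r-1$ this is smaller than the distance of the corresponding Gaussian pair by at least $(cr-C)/\sqrt n$. At $x=-r$ it is larger by at least that amount. Both lower bounds follow for $r\ge r_0$.

It remains to show $\delta(\mathcal R_1,\mathcal Q_{n,1})\ge c/\sqrt n$. Suppose a randomization sends $N(x,1)$ to $\tilde b_x$, with $\|\tilde b_x-b_x\|_1\le\eta$ for $x=0,\pm1$. The Gaussian densities satisfy $\gamma_0=e^{1/2}\sqrt{\gamma_1\gamma_{-1}}$. By positivity, for every outcome $i$ and every $t>0$,
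$$
2\tilde b_0(i)\le e^{1/2}\big(t\,\tilde b_1(i)+t^{-1}\tilde b_{-1}(i)\big). \tag{5.4}
$$
On the other hand,
$$
\log\frac{b_1(i)b_{-1}(i)}{b_0(i)^2}\le-1-\Big(\frac in-\mu\Big)\frac{1-2\mu}{\mu(1-\mu)} .
$$
The set $I=\{i:1\le\sqrt n(i/n-\mu)\le2\}$ has $b_0(I)\ge c$. On $I$, the number $t=\sqrt{b_{-1}(i)/b_1(i)}$ and its inverse are bounded. Summing (5.4) with this $t$ gives
$$
C\eta\ge\sum_{i\in I}\Big(b_0(i)-e^{1/2}\sqrt{b_1(i)b_{-1}(i)}\Big)\ge c/\sqrt n .
$$
Theorem 1.2 is proved. ∎

## VI. Exact error for rotated qubits

### A. Reduction to a mixture of Gaussian models

We use the decomposition by total spin from [1, Section IV]:
$$
\rho_n^z=\bigoplus_jp_n(j)\,\rho_j\big(z/\sqrt{\lambda n}\big)\otimes\frac{\mathbf 1}{n_j}.
$$
The probabilities $p_n(j)$ do not depend on $z$, and $n_j$ is the multiplicity of spin $j$. The block state is $\rho_j(w)=U_j(w)\rho_j^0U_j(w)^*$, where $U_j(w)=\exp(wJ_--\bar wJ_+)$ and $\rho_j^0\propto p^{\,j-J_z}$.

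Put $g_j=2j/(\lambda n)$ and regard $g$ as a random variable under $p_n$. In the state $\rho_0^{\otimes n}$, the variable $2J_z$ is a sum of $n$ independent signs with mean $\lambda$. Given $j$, the variable $j-J_z$ has a truncated geometric law, with moments bounded uniformly in $j$. It follows that
$$
\mathbb E(g-1)=O(1/n),\qquad\mathbb E(g-1)^2=O(1/n). \tag{6.1}
$$
The same bounds hold for $\sqrt g-1$, because $2(\sqrt g-1)=(g-1)-(\sqrt g-1)^2$. The central limit theorem and (6.1) also give
$$
\sqrt n\,\mathbb E(g-1)_+\to\kappa:=\frac{\sqrt{1-\lambda^2}}{\lambda\sqrt{2\pi}}=\frac{\sqrt{2p/\pi}}{1-p}. \tag{6.2}
$$

Define a model consisting of the classical label $j$ and an oscillator:
$$
\mathcal M_{n,r}=\Big\{\bigoplus_jp_n(j)\,\phi^{\sqrt{g_j}\,z}:|z|\le r\Big\}.
$$

**Proposition 6.1.** *For $1\le r\le c_0\sqrt n$, we have $\Delta(\mathcal F_{n,r},\mathcal M_{n,r})\le Cr^2/n$.*

*Proof.* The blocks with $g_j<1/2$ have total weight $O(1/n)$. It therefore suffices to compare $\rho_j(w)$ with $\phi^{\sqrt{2j}\,w}$ for $|w|\le r/\sqrt{\lambda n}$, uniformly over $g_j\ge1/2$.

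Let $\ell=2\operatorname{Tr}\rho_j^0J_z=2j+O(1)$. We repeat the proof of Proposition 5.1 with
$$
H=i\ell^{-1/2}(J_+\otimes a^*-J_-\otimes a),\qquad\Omega=\rho_j(\theta e^{i\varphi})\otimes\phi^{\sqrt\ell\,\zeta e^{i\varphi}},
$$
where $\theta$ and $\zeta$ are real. Since $H$ commutes with $a^*a-J_z$, we may compute at $\varphi=0$. Then
$$
U_j(\theta)^*J_+U_j(\theta)=\cos^2\theta\,J_+-\sin^2\theta\,J_-+\sin2\theta\,J_z .
$$
The equations (5.1) become $\dot\theta=-\zeta$, $\dot\zeta=\frac12\sin2\theta$. The first factor in (5.2) becomes $\ell^{-1/2}(\tilde J_+\rho_j(\theta)-p\rho_j(\theta)\tilde J_+)$, where $\tilde J_+$ is centered. As $J_+\rho_j^0=p\rho_j^0J_+$, this factor is unitarily equivalent to
$$
\ell^{-1/2}\Big(-\sin^2\theta\,(J_-\rho_j^0-p\rho_j^0J_-)+(1-p)\sin2\theta\,(J_z-\ell/2)\rho_j^0\Big).
$$
The geometric weights give $\|J_\pm\rho_j^0\|_1\le C\sqrt j$ and $\|(J_z-\ell/2)\rho_j^0\|_1\le C$. The error per unit time is thus at most $C(\theta^2+|\theta|/\sqrt n)\le Cr^2/n$.

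Run the flow from $(\theta,0)$ for time $\pi/2$ and keep the oscillator, or from $(0,\zeta)$ for time $-\pi/2$ and keep the spin. In either case the output coordinate is an odd analytic function of the input, with derivative $1$ at zero. With the phase restored, these maps and their inverses have the form $w\mapsto w\,h(|w|^2)$, with $h$ analytic and $h(0)=1$. On the relevant disc they differ from the identity by a $Cr^2/n$-Lipschitz function. Proposition 4.1 removes this difference, and also the factor $\sqrt{\ell/2j}=1+O(1/n)$. ∎

### B. The direct channel

*Proof of Theorem 1.1(a).* Pass to $\mathcal M_{n,r}$ and discard $j$. The first two derivatives of $s\mapsto\phi^{sz}$ have norms at most $C|z|$ and $C|z|^2$. Taylor's formula and (6.1) give
$$
\|\mathbb E\,\phi^{\sqrt gz}-\phi^z\|_1\le Cr\,|\mathbb E(\sqrt g-1)|+Cr^2\,\mathbb E(\sqrt g-1)^2\le Cr^2/n .
$$

For the lower bound let $\psi(s)=\|\phi^s-\phi^0\|_1$, $s\ge0$. This is a supremum of functions with uniformly bounded first and second derivatives. So $\psi$ is Lipschitz and $\psi(s)+Cs^2$ is convex. In particular $\psi$ has a second order Taylor expansion at almost every point. Since $\psi(0)<\psi(1)$, we can choose such a point $s_0\in(0,1)$ with $\psi'(s_0)>0$. Then
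$$
|\psi(s)-\psi(s_0)-\psi'(s_0)(s-s_0)|\le C(s-s_0)^2\qquad(s\ge0). \tag{6.3}
$$

Take two points $z_\pm$ on the circle $|z|=r$ at distance $s_0$ from each other. Their Bloch vectors have polar angle $\vartheta=2r/\sqrt{\lambda n}$. A common rotation carries the pair $\rho_n^{z_\pm}$ to $(\rho_n^0,\rho_n^s)$, where
$$
\sin\frac s{\sqrt{\lambda n}}=\frac{s_0}{2r}\sin\vartheta,\qquad\text{so that}\qquad s=s_0\frac{\sin\vartheta}\vartheta+O(1/n).
$$
Proposition 6.1 with radius $1$, together with (6.1) and (6.3), yields
$$
\|\rho_n^{z_+}-\rho_n^{z_-}\|_1\le\mathbb E\,\psi(\sqrt gs)+\frac Cn\le\psi(s_0)-c\frac{r^2}n+C\Big(\frac1n+\frac{r^4}{n^2}\Big).
$$
The Gaussian pair is at distance $\psi(s_0)$. This proves the lower bound for $r_0\le r\le c_0\sqrt n$. ∎

### C. The inverse channel

*Proof of the upper bounds in (b) and (c).* Given $\phi^z$, draw $j$ from $p_n$. If $g_j\le1$, mix the input with $\phi^0$ on a beam splitter of transmissivity $g_j$. The output is exactly $\phi^{\sqrt{g_j}z}$.

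If $g_j>1$, use the amplifier $a\mapsto\sqrt{g_j}\,a+\sqrt{g_j-1}\,b^*$, with the mode $b$ in the vacuum. Its output is $\phi_{p'}^{\sqrt{g_j}z}$, where $1-p'=(1-p)/g_j$. Since $g_j\le1/\lambda$, the number $p'$ stays away from $1$. The two geometric laws cross once, so the error is
$$
2\max_k(p'^k-p^k)=2(1-p)(g_j-1)\max_kkp^{k-1}+O\big((g_j-1)^2\big).
$$
Averaging over $j$ and applying Proposition 6.1, we get
$$
\delta(\mathcal G_r,\mathcal F_{n,r})\le2(1-p)\,\mathbb E(g-1)_+\max_kkp^{k-1}+Cr^2/n .
$$
With (6.2) and part (a), this gives both upper bounds. ∎

### D. The cost of amplification

An arbitrary channel into $\mathcal M_{n,r}$ is a family of completely positive maps $S_j$ whose sum preserves the trace. It may correlate $j$ with the input. The next lemma constrains all such families. Let
$$
\nu_l(k)=\binom kl p^{k-l}(1-p)^{l+1}.
$$
This is the law of $l$ plus a sum of $l+1$ independent geometric variables. The laws $\nu_l$ therefore increase stochastically with $l$, and
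$$
\nu_0[k,\infty)=p^k,\qquad\nu_1[k,\infty)=p^k+(1-p)kp^{k-1}. \tag{6.4}
$$
Write $\langle\cdot\rangle_t$ for the average over the circle $|z|^2=t$.

**Lemma 6.2.** *For every bounded $M\ge0$, the function $e^{(1-p)t}\langle\operatorname{Tr}M\phi^z\rangle_t$ is an entire power series in $t$ with nonnegative coefficients.*

*Proof.* Normal ordering gives
$$
\phi^z=(1-p)e^{-(1-p)|z|^2}\,e^{(1-p)za^*}p^{a^*a}e^{(1-p)\bar za}.
$$
Thus $\langle\phi^z\rangle_t$ is diagonal, with entries $e^{-(1-p)t}\sum_l\nu_l(k)\,((1-p)t)^l/l!$. ∎

Let $\mathcal J=\{j:1<g_j\le1+n^{-1/4}\}$. By (6.1) and (6.2), $\sqrt n\sum_{j\in\mathcal J}p_n(j)(g_j-1)\to\kappa$. For a channel $S$ put
$$
f_S(t)=e^{(1-p)t}\sum_{j\in\mathcal J}\big\langle\,\langle0|S_j(\phi^z)|0\rangle\,\big\rangle_t .
$$
By Lemma 6.2 this series has nonnegative coefficients. For a channel without error it would equal
$$
f_*(t)=(1-p)\sum_{j\in\mathcal J}p_n(j)\,e^{-(1-p)(g_j-1)t},
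$$
which is decreasing. More precisely,
$$
\sqrt n\,\big(f_*(t)-f_*(0)\big)\to-(1-p)^2\kappa t. \tag{6.5}
$$

If $S$ has error $\eta$ on $|z|\le1$, then $|f_S-f_*|\le C\eta$ on $[0,1]$. Since $f_S(1)\ge f_S(0)$, (6.5) forces $\eta\ge c/\sqrt n$. Proposition 6.1 with radius $1$ then gives
$$
\delta(\mathcal G_r,\mathcal F_{n,r})\ge\delta(\mathcal G_1,\mathcal F_{n,1})\ge c/\sqrt n . \tag{6.6}
$$

*Proof of the lower bound in (c).* By Proposition 6.1 we may replace $\mathcal F_{n,r_n}$ by $\mathcal M_{n,r_n}$. Consider channels $S$ from $\mathcal G_{r_n}$ to $\mathcal M_{n,r_n}$ with errors $\eta_n$, along a subsequence on which $\sqrt n\,\eta_n\to\eta<\infty$. With $\tau_z=D(z)\cdot D(z)^*$, put
$$
R_j(z)=\tau_{-\sqrt{g_j}z}S_j(\phi^z)-p_n(j)\phi^0 .
$$
For $|z|\le r_n$ we have $\sum_j\|R_j(z)\|_1\le\eta_n$ and $\sum_j\operatorname{Tr}R_j(z)=0$.

We average as in the Hunt–Stein argument. Let $\bar S_j$ be the average of $\tau_{-\sqrt{g_j}w}S_j\tau_w$ over the disc $|w|\le r_n-1$. Its error term $\bar R_j(z)$ is the average of $R_j(z+w)$. A shift by at most $1$ changes a fraction $O(1/r_n)$ of the disc, so
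$$
\sum_j\|\bar R_j(z)-\bar R_j(0)\|_1\le C\eta_n/r_n=o(n^{-1/2})\qquad(|z|\le1). \tag{6.7}
$$

Set $q_n(k)=\sqrt n\sum_{j\in\mathcal J}\langle k|\bar R_j(0)|k\rangle$. The blocks outside $\mathcal J$ compensate the trace of those inside, and hence
$$
\sum_k|q_n(k)|+\Big|\sum_kq_n(k)\Big|\le\sqrt n\,\eta_n .
$$
Pass to a subsequence on which $q_n\to q$ pointwise. By Fatou's lemma, the positive and negative parts of $q$ each have sum at most $\eta/2$.

The number $\langle0|\bar S_j(\phi^z)|0\rangle$ is the expectation of $p_n(j)\phi^0+\bar R_j(z)$ in the coherent vector $|{-\sqrt{g_j}z}\rangle$. Use (6.5), (6.7) and the fact that $g_j\to1$ uniformly on $\mathcal J$. For $0\le t\le1$ we obtain
$$
\sqrt n\,\big(f_{\bar S}(t)-f_{\bar S}(0)\big)\to-(1-p)^2\kappa t+e^{-pt}\sum_kq(k)\frac{t^k}{k!}-q(0).
$$
The series on the left have nonnegative coefficients and are bounded at $t=1$. By Vitali's theorem the limit has nonnegative coefficients too. Define numbers $w_l$ by
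$$
e^{-pt}\sum_kq(k)\frac{t^k}{k!}=\sum_lw_l(1-p)^{l+1}\frac{t^l}{l!}.
$$
We have shown that $w_1\ge\kappa$ and $w_l\ge0$ for $l\ge2$. Multiplying by $e^{pt}$ gives $q=\sum_lw_l\nu_l$, and Tonelli's theorem gives $\sum_lw_l=\sum_kq(k)$. For every $k\ge1$, stochastic ordering and (6.4) now yield
$$
\frac\eta2\ge(1-p^k)\sum_{i\ge k}q(i)-p^k\sum_{i<k}q(i)=\sum_{l\ge1}w_l\big(\nu_l[k,\infty)-p^k\big)\ge\kappa(1-p)kp^{k-1}.
$$
Since $2\kappa(1-p)=\sqrt{8p/\pi}$, part (c) follows. ∎

### E. The cost of curvature

*Proof of the lower bound in (b).* By (6.6), we only need $\delta(\mathcal G_r,\mathcal F_{n,r})\ge cr^2/n$ for $r\ge n^{1/4}$. We show that a better channel would contract one quadrature with less noise than complete positivity allows. Put
$$
R=n^{1/16},\qquad z_0=r/2,\qquad\vartheta=\frac{2z_0}{\sqrt{\lambda n}},\qquad1-\varepsilon=\frac{\sin\vartheta}\vartheta .
$$
Thus $\varepsilon$ has order $r^2/n$.

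Undoing the rotation $U(z_0/\sqrt{\lambda n})$ sends $\rho_n^{z_0+w}$ to $\rho_n^{h(w)}$, where $h$ is a rescaled change of normal coordinates on the sphere. Its derivative at zero is $A=\operatorname{diag}(1,1-\varepsilon)$ on $\mathbb C=\mathbb R^2$. Before rescaling, the coordinate change depends smoothly on $\vartheta$ and is the identity at $\vartheta=0$. Its second derivatives are therefore $O(\vartheta)$, and $|h(w)-Aw|\le CrR^2/n$ for $|w|\le R$.

Compose $\tau_{z_0}$, a nearly optimal inverse channel, this rotation, and the direct channel of part (a) for radius $2R$. We obtain a channel $S$ on the oscillator with
$$
\|S(\phi^w)-\phi^{Aw}\|_1\le\eta:=\delta(\mathcal G_r,\mathcal F_{n,r})+CrR^2/n\qquad(|w|\le R). \tag{6.8}
$$

Write $\xi\wedge w=\operatorname{Im}(\xi\bar w)$ and $v=1/(2\lambda)$, so that $\operatorname{Tr}\phi^wD(\xi)=e^{-v|\xi|^2+2i\xi\wedge w}$. Then
$$
\operatorname{Tr}\phi^{Aw}D(\xi)=\chi(\xi)\operatorname{Tr}\phi^wD(B\xi),
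$$
where $B=\operatorname{diag}(1-\varepsilon,1)$ and $\chi(\xi)=\exp\big(-v(2\varepsilon-\varepsilon^2)(\operatorname{Re}\xi)^2\big)$. The operator $Z_\xi=S^*(D(\xi))-\chi(\xi)D(B\xi)$ has norm at most $2$. By (6.8), $|\operatorname{Tr}\phi^wZ_\xi|\le\eta$ for $|w|\le R$.

Fix a thermal state $\omega$ strictly hotter than $\phi^0$. For $|\alpha|,|\beta|\le1$, the characteristic function of $D(\beta)^*\omega D(\alpha)$ is $e^{-v'|\xi|^2}$, with $v'>v$, times the exponential of an affine function with bounded complex coefficients. Dividing by $e^{-v|\xi|^2}$ and inverting the Fourier transform gives
$$
D(\beta)^*\omega D(\alpha)=\int k(w)\,\phi^w\,dw,\qquad|k(w)|\le Ce^{-c|w|^2}.
$$
Consequently $|\operatorname{Tr}\omega D(\alpha)Z_\xi D(\beta)^*|\le C(\eta+e^{-cR^2})$.

Take $\xi_0=0$, $\xi_1=1$ and $\xi_2=i$. By complete positivity the matrix
$$
G_{kl}=\operatorname{Tr}\big[\omega\,D(B\xi_k)\,S^*\big(D(\xi_k)^*D(\xi_l)\big)\,D(B\xi_l)^*\big]
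$$
is positive semidefinite. The Weyl relations and the last estimate give
$$
G_{kl}=\chi(\xi_l-\xi_k)\,e^{-i\varepsilon\,\xi_k\wedge\xi_l}+O(\eta+e^{-cR^2}).
$$
On vectors of the form $(-x_1-x_2,x_1,x_2)$, this quadratic form has the matrix
$$
\varepsilon\begin{pmatrix}4v&i\\-i&0\end{pmatrix}+O\big(\varepsilon^2+\eta+e^{-cR^2}\big).
$$
The displayed $2\times2$ matrix has determinant $-1$, and so has a negative eigenvalue. Both $\varepsilon^2$ and $e^{-cR^2}$ are small compared with $\varepsilon$, so $\eta\ge c\varepsilon$. Finally $rR^2/n\le n^{-1/8}r^2/n$, and (6.8) gives the claim. This completes the proof of Theorem 1.1. ∎

## VII. Applications

### A. Other parametrizations

Let $\theta\mapsto\rho_\theta$ be a $C^2$ family of constant rank through $\rho_0$, with injective derivative at $\theta=0$. Let $L$ be that derivative in the coordinates (1.1). The state $\rho_{h/\sqrt n}$ has local parameter $Lh+v(Lh)$, where $v$ is $Cr/\sqrt n$-Lipschitz for $|h|\le r$. Theorem 1.2 and Proposition 4.1 give
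$$
\Delta\big(\{\rho_{h/\sqrt n}^{\otimes n}\}_{|h|\le r},\{\Phi^{Lh}\}_{|h|\le r}\big)\le Cr/\sqrt n\qquad(1\le r\le c\sqrt n),
$$
with constants that now depend on the family. This covers the models of [3, 4, 6]. Each of them, for mixed $\rho_0$, contains the binomial submodel of Section V.C, so the order is exact there as well.

### B. Risks and discrimination of states

Consider any decision problem with loss in $[0,1]$, and let $\mathsf R(\mathcal E)$ be its minimax risk in the model $\mathcal E$. Composing a measurement with a channel changes its risk by at most the error of the channel. Hence
$$
-C\Big(\frac1{\sqrt n}+\frac{r^2}n\Big)\le\mathsf R(\mathcal F_{n,r})-\mathsf R(\mathcal G_r)\le C\frac{r^2}n,
\qquad
|\mathsf R(\mathcal Q_{n,r})-\mathsf R(\mathcal R_r)|\le C\frac r{\sqrt n},
$$
uniformly over all such problems.

For the discrimination of $\rho_n^z$ from $\rho_n^{-z}$, studied in [1], the optimal error probability is $\frac12-\frac14\|\rho_n^z-\rho_n^{-z}\|_1$. For fixed $z$, Proposition 6.1 shows that this equals $\frac12-\frac14\mathbb E\,\psi(2\sqrt g\,|z|)+O(1/n)$. An expansion of the form (6.3) holds at almost every point. By (6.1), for almost every $z$ the error probability therefore differs from its Gaussian limit by $O(1/n)$, with a constant depending on $z$.
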